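# Exact rates of normal approximation for the smooth estimator of mean residual life under random censoring

Claude

*Autonomous unpublished manuscript*

**Abstract:** Chaubey and Sen (2008) stated a central limit theorem for the Poisson-smoothed product-limit estimator of mean residual life. We replace it by a normal approximation with an explicit error bound, valid under weaker assumptions and simultaneously for all large values of the smoothing parameter. When censoring persists in the tail, we obtain a necessary and sufficient condition for each rate of convergence $n^{-\gamma}$, $0<\gamma\le1/2$. In particular, the classical rate $n^{-1/2}$ then fails for the unsmoothed estimator under every unbounded lifetime distribution. Under regular variation we find the leading error term, including its constant. The main tool is a Berry–Esseen inequality for untruncated Kaplan–Meier integrals.

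## 1. Introduction

Consider a lifetime $T\ge0$ with distribution function $F$, survival function $S=1-F$ and finite mean. Its mean residual life (MRL) at age $t$ is

$$m(t)=\frac{A(t)}{S(t)},\qquad A(t)=\int_t^\infty S(x)\,dx.\tag{1.1}$$

Under random censoring the data are $n$ independent copies $(Z_i,\delta_i)$ of $Z=T\wedge C$ and $\delta=I(T\le C)$, where $C$ is independent of $T$ and has distribution function $G$. Put $\bar G=1-G$ and $\bar H=S\bar G$. With $Y(x)=\#\{i:Z_i\ge x\}$, the product-limit estimator is

$$\hat S_n(x)=\prod_{i:Z_i\le x}\Big(1-\frac{\delta_i}{Y(Z_i)}\Big).\tag{1.2}$$

Yang [17] and Gill [9] studied the estimators obtained by substituting an estimate of $S$ into (1.1). Stute [16] proved a central limit theorem for general Kaplan–Meier integrals, and Akritas [1] weakened its hypotheses by martingale methods. Dobler [6] obtained a functional limit theorem and bootstrap bands for the MRL of a bounded lifetime.

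Chaubey and Sen [3] first smooth (1.2) with Poisson weights depending on a parameter $\lambda_n$. Their main result, Theorem 3.3 of [3], asserts asymptotic normality about $m(t)$ whenever $\lambda_n\to\infty$ and

$$\text{(A.1)}\ \int\frac{x^2F(dx)}{\bar G(x)}<\infty,\qquad \text{(A.2)}\ \int x\Big(\int_0^x\frac{dG}{\bar H\bar G}\Big)^{1/2}F(dx)<\infty.$$

For complete data, bias and variance expansions of the Poisson-smoothed distribution function are given by Hanebeck and Klar [12] and Lyu, Ouimet and Feng [14].

These limit theorems do not say how accurate the normal approximation is. Chang and Rao [2] proved a Berry–Esseen bound for $\hat S_n(t)$, and Gross and Lai [10] gave Edgeworth expansions for trimmed functionals. In such results $\bar H$ stays away from zero on the relevant range, whereas the MRL depends on the entire tail. Chen, Hollander and Langberg [5] and Stute [15] studied the bias that the tail produces. We know of no earlier determination of the rate of convergence to normality for the censored MRL estimator, smoothed or not, or even for the Kaplan–Meier mean.

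This paper determines that rate. Our criterion is a censored-data counterpart of Ibragimov's theorem [13] for sums, and the expansion behind it is in the spirit of Hall's leading-term approach [11]. We also show that the theorem of [3] needs a growth condition on $\lambda_n$, which we identify exactly.

Section 2 describes the estimator and its two sources of bias. The main theorems and their proofs are in Section 3, and Section 4 discusses their scope.

## 2. The smooth estimator of the MRL function and its bias

Throughout, $F$ and $G$ are continuous and vanish at $0$. The right endpoint of $F$ is $\tau\le\infty$, we assume $\bar G>0$ on $[0,\tau)$, and $t\in[0,\tau)$ is fixed. Write

$$\Lambda_F=-\log S,\quad \Lambda_G=-\log\bar G,\quad \Lambda_H=\Lambda_F+\Lambda_G,\quad q=\frac{d\Lambda_G}{d\Lambda_H}.$$

Thus $q(x)=P(\delta=0\mid Z=x)$ and $d(1/\bar H)=d\Lambda_H/\bar H$. For real $y\ge1$ let

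$$x_y=\min\{x\ge0:\bar H(x)=1/y\},\qquad a(y)=\sqrt y\,A(x_y).$$

The letter $K$ denotes finite constants that may change from line to line.

Following Efron [7], put $S_n(x)=\hat S_n(x)I(x<Z_{n:n})$ and $F_n=1-S_n$. The estimator of [3] is

$$\tilde m_{n,\lambda}(t)=\frac{\int_t^\infty\tilde S_n(x)\,dx}{\tilde S_n(t)},\qquad \tilde S_n(x)=\sum_{k\ge0}S_n(k/\lambda)\,e^{-\lambda x}\frac{(\lambda x)^k}{k!}.\tag{2.1}$$

Let $\Pi$ be Poisson with mean $\lambda t$. Termwise integration, as in [3], gives

$$\tilde m_{n,\lambda}(t)=\frac{\int\phi^A_\lambda\,dF_n}{\int\phi^B_\lambda\,dF_n},\qquad \phi^A_\lambda(x)=\frac{E(\lceil\lambda x\rceil-\Pi)_+}{\lambda},\quad \phi^B_\lambda(x)=P(\Pi<\lambda x).\tag{2.2}$$

We include the unsmoothed estimator as the case $\lambda=\infty$, with $\phi^A_\infty(x)=(x-t)_+$, $\phi^B_\infty(x)=I(x>t)$ and $0/0=0$. Let $m_\lambda(t)$ be the ratio (2.2) with $F$ in place of $F_n$, and set

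$$\eta_\lambda=\lambda^{-1/2}+E|F(\Pi/\lambda)-F(t)|,\qquad\eta_\infty=0.$$

Continuity of $F$ gives $\eta_\lambda\to0$ as $\lambda\to\infty$. We shall use the following conditions.

**(C.1)** $\int_0^\tau(A+S)^2\,d(1/\bar H)<\infty$.

**(C.2)** $F$ is absolutely continuous, and twice differentiable at $t$.

**Remark 2.1.** Condition (A.1) alone implies (C.1), since Fubini's theorem gives

$$\int A^2d(1/\bar H)\le2\int\frac{A}{\bar G}\,dx\le\int\frac{x^2F(dx)}{\bar G(x)},\qquad\int S^2d(1/\bar H)\le2\int\frac{dF}{\bar G}.$$

The first source of bias is the smoothing.

**Proposition 2.1.** *Under (C.2), $\eta_\lambda=O(\lambda^{-1/2})$ and*

$$\lambda\{m_\lambda(t)-m(t)\}\to\mu(t):=\frac12+\frac{t\{F'(t)+m(t)F''(t)\}}{2S(t)}.\tag{2.3}$$

*Proof.* The variable $\Pi/\lambda$ has mean $t$, variance $t/\lambda$ and fourth central moment $O(\lambda^{-2})$. Since $|F(x)-F(t)|\le K|x-t|$, the first claim follows. Taylor's formula gives

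$$\int\phi_\lambda^BdF=ES(\Pi/\lambda)=S(t)-\frac{tF''(t)+o(1)}{2\lambda},\qquad EA(\Pi/\lambda)=A(t)+\frac{tF'(t)+o(1)}{2\lambda}.$$

Also $\int\phi^A_\lambda dF=EA(\Pi/\lambda)+\lambda^{-1}\int(\lceil\lambda x\rceil-\lambda x)\phi^B_\lambda(x)F(dx)$. The last integral tends to $S(t)/2$, because $\phi^B_\lambda\to\phi^B_\infty$ in $L^1(F)$ and the Riemann–Lebesgue lemma applies to the periodic function $\lceil x\rceil-x$. Taking the ratio proves (2.3). □

The second source of bias is the unobserved tail. Let $\mathcal F_x$ be the history of the data up to time $x$, and put

$$M_i(x)=\delta_iI(Z_i\le x)-\Lambda_F(x\wedge Z_i),\quad M=\sum_iM_i,\quad L(x)=\frac{\hat S_n(x\wedge Z_{n:n})}{S(x\wedge Z_{n:n})}.$$

**Theorem 2.1** (see Gill [8, 9]). *Failures and censorings have intensities $Y\,d\Lambda_F$ and $Y\,d\Lambda_G$. The $M_i$ are orthogonal martingales with $d\langle M_i\rangle=I(Z_i\ge x)\,d\Lambda_F$. The process $L$ is a martingale on $[0,\tau)$ with $dL(x)=-L(x-)\,dM(x)/Y(x)$.*

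For an $F$-integrable $\phi$ define

$$\Psi(x)=\int_x^\tau\{\phi(y)-\phi(x)\}F(dy),\qquad\Psi(\tau)=0.$$

On $[0,Z_{n:n}]$ we have $-d\hat S_n=L\,dF-S\,dL$. Hence $-\int_0^x\phi\,d\hat S_n+L(x)\int_x^\tau\phi\,dF$ has differential $\Psi\,dL$ there. This gives the representation, of the kind used in [9, 1],

$$X:=\sqrt n\int\phi\,d(F_n-F)=Q(\tau)-R,\tag{2.4}$$

where

$$Q(x)=\sqrt n\int_0^x\Psi\,dL,\qquad R=\sqrt n\,L(Z_{n:n})\Psi(Z_{n:n}).$$

To study $R$, consider a pure death chain that starts in state $k$ at time $x$ and moves from $j$ to $j-1$ with cumulative intensity $\nu_j=(j-1)\Lambda_H+\Lambda_G$. Let $\zeta_{x,k}$ be its extinction time, set equal to $\tau$ if extinction does not occur before $\tau$.

These chains can be coupled. Take independent copies $(Z'_j,C'_j)$ of $(Z,C)$ conditioned on $Z>x$. To the chain started from $k-1$ add one individual, who leaves at $Z'_k$ if that chain is still alive then, and at $C'_k$ otherwise. The result is the chain started from $k$, because $\nu_{j+1}=\nu_j+\Lambda_H$ for $j\ge1$ and $\nu_1=\Lambda_G$. With $\zeta_{x,0}=x$, induction shows that

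$$\zeta_{x,k}\ge\max_{j\le k}Z'_j,\qquad \zeta_{x,k}=\zeta_{x,k-1}\ \text{ unless }Z'_k>\zeta_{x,k-1}.\tag{2.5}$$

It also shows that the state at time $y$ exceeds $\#\{j\le k:Z'_j>y\}$ by $0$ or $1$. Write $\zeta_n=\zeta_{0,n}$ and $B_n=EA(\zeta_n)$.

**Proposition 2.2.** *(i) If $g$ is bounded and $g(\tau)=0$, then on $\{Y(x+)=k\}$, $k\ge1$,*

$$E[L(Z_{n:n})g(Z_{n:n})\mid\mathcal F_x]=L(x)\,Eg(\zeta_{x,k}).$$

*In particular, $B_n=E[\hat S_n(Z_{n:n})m(Z_{n:n})]$.*

*(ii) If $q\ge q_0>0$ near $\tau$, then $\liminf B_n/A(x_n)>0$.*

*(iii) If $q(x)\to q_0>0$ as $x\uparrow\tau$, and $A(x_y)$ is regularly varying in $y$ with index $-\theta<0$, then $B_n/A(x_n)\to\Gamma(q_0+\theta)/\Gamma(q_0)$.*

*Proof.* (i) Let $z_k<\dots<z_1$ be the remaining observations, let $d_j$ be their indicators, and put $z_{k+1}=x$. Their conditional law is

$$\prod_{j=1}^kj\,\Lambda_F(dz_j)^{d_j}\Lambda_G(dz_j)^{1-d_j}e^{-j\{\Lambda_H(z_j)-\Lambda_H(z_{j+1})\}}.$$

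Multiply by $L(z_1)/L(x)=e^{\Lambda_F(z_1)-\Lambda_F(x)}\prod_j(1-1/j)^{d_j}$ and sum over the $d_j$. This gives $\prod_j\nu_j(dz_j)e^{-\{\nu_j(z_j)-\nu_j(z_{j+1})\}}$, which is the law of the jump times of the chain on $\{\zeta_{x,k}<\tau\}$.

(ii) We have $d\nu_j=(j-1+q)\,d\Lambda_H$. If $q=q_0$ beyond $x$, then $\Lambda_H(\zeta_{x,k})-\Lambda_H(x)$ is a sum of independent exponential variables with rates $q_0,\dots,q_0+k-1$. Comparing moments shows that $\bar H(\zeta_{x,k})/\bar H(x)$ is then Beta$(q_0,k)$. If instead $q\ge q_0$ or $q\le q_0$ beyond $x$, this ratio is stochastically larger or smaller, respectively.

By the coupling, the state at a fixed time $x$ of the chain started from $n$ at time $0$ is $n\bar H(x)(1+o_P(1))$. Therefore

$$\liminf P\{n\bar H(\zeta_n)>1\}\ge P\{\text{Gamma}(q_0)>1\}>0.$$

On this event $A(\zeta_n)\ge A(x_n)$, which proves (ii).

(iii) The same comparison with $q_0\pm\epsilon$ shows that $n\bar H(\zeta_n)$ converges in law to a Gamma$(q_0)$ variable. So $A(\zeta_n)/A(x_n)$ converges in law to the $\theta$th power of that variable. By (2.5) and Potter's bounds, the ratio is stochastically smaller than $K\{1+n\bar H(Z_{n:n})\}^{\theta+1}$, which is bounded in $L^2$. Hence the means converge. □

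## 3. Asymptotic properties of $\tilde m_{n,\lambda}(\cdot)$

Theorem 3.1 gives the general approximation, Theorem 3.2 characterizes the polynomial rates, and Theorem 3.3 identifies the leading term. Define

$$\sigma^2=\frac1{S(t)^2}\int_t^\tau\frac{A^2}{\bar H}\,d\Lambda_F,\qquad\sigma_n^2=\frac1{S(t)^2}\int_t^{x_n}\frac{A^2}{\bar H}\,d\Lambda_F,$$

$$\beta_{n,\lambda}=\sqrt n\Big\{m_\lambda(t)-m(t)-\frac{B_n}{S(t)}\Big\},$$

$$\Delta_{n,\lambda}=\sup_y\big|P\{\sqrt n(\tilde m_{n,\lambda}(t)-m(t))\le y\}-\Phi(y/\sigma)\big|.$$

Remainders will be measured by

$$\varepsilon_n(\rho)=\int_0^\tau\rho^2\omega_n\,d(1/\bar H),\qquad\omega_n(x)=\begin{cases}(n\bar H(x))^{-1/2},&x\le x_n,\\ \bar G(x)/\bar G(x_n),&x>x_n.\end{cases}$$

We abbreviate $\varepsilon_n=\varepsilon_n(A)$. Since $\omega_n\le\min\{1,(n\bar H)^{-1/2}\}$, condition (C.1) gives $\varepsilon_n\to0$. It also gives $\sigma_n\to\sigma\in(0,\infty)$. Restricting the integral to a fixed interval shows that $n^{-1/2}=O(\varepsilon_n)$.

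**Theorem 3.1.** *Under (C.1) there are $K,n_0,\lambda_0$, depending only on $F,G,t$, such that for all $n\ge n_0$ and $\lambda_0\le\lambda\le\infty$,*

$$\sup_y\Big|P\{\sqrt n(\tilde m_{n,\lambda}(t)-m(t))\le y\}-\Phi\Big(\frac{y-\beta_{n,\lambda}}{\sigma_n}\Big)\Big|\le K(\varepsilon_n+\eta_\lambda).\tag{3.1}$$

*Moreover $\sqrt nB_n\to0$. Consequently, for every $\lambda_n\to\infty$,*

$$\sqrt n(\tilde m_{n,\lambda_n}(t)-m_{\lambda_n}(t))\to N(0,\sigma^2)$$

*in law, and $\Delta_{n,\lambda_n}\to0$ if and only if $\sqrt n(m_{\lambda_n}(t)-m(t))\to0$.*

**Theorem 3.2.** *Assume (C.1) and $q\ge q_0>0$ near $\tau$. Let $0<\gamma\le1/2$.*

*(i) Suppose that*

$$\sqrt n\,|m_{\lambda_n}(t)-m(t)|+\eta_{\lambda_n}=O(n^{-\gamma}).\tag{3.2}$$

*This holds if $\lambda_n=\infty$, or if (C.2) holds and $n^{1/2+\gamma}=O(\lambda_n)$. Then $\Delta_{n,\lambda_n}=O(n^{-\gamma})$ if and only if*

$$A(x)=O\big(\bar H(x)^{1/2+\gamma}\big)\quad\text{as }x\uparrow\tau.\tag{3.3}$$

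*(ii) Suppose that (C.2) holds, $\mu(t)\ne0$ and $\lambda_n\to\infty$. Then $\sup_{\lambda_n\le\lambda\le\infty}\Delta_{n,\lambda}=O(n^{-\gamma})$ if and only if (3.3) holds and $n^{1/2+\gamma}=O(\lambda_n)$.*

*The "if" parts need no assumption on $q$.*

**Corollary 3.1.** *Assume (C.1), $\tau=\infty$ and $q\ge q_0>0$ near $\tau$. Then $\sqrt n\,\Delta_{n,\infty}$ is unbounded. Under (C.2), so is $\sqrt n\,\Delta_{n,\lambda_n}$ for any $\lambda_n\ge n$.*

**Theorem 3.3.** *Assume (C.1), (C.2) and $q(x)\to q_0>0$ as $x\uparrow\tau$. Let $a$ be regularly varying with index $-\gamma$, where $0<\gamma<1/2$. If $\sqrt n/\lambda_n\to0$, then uniformly in $z$,*

$$\begin{aligned}P\{\sqrt n(\tilde m_{n,\lambda_n}(t)-m(t))\le\sigma z\}=\Phi(z)&+\frac{\Phi'(z)}\sigma\Big\{\frac{\Gamma(q_0+\frac12+\gamma)}{\Gamma(q_0)S(t)}\,a(n)-\mu(t)\frac{\sqrt n}{\lambda_n}\Big\}\\&+o\Big(a(n)+\frac{\sqrt n}{\lambda_n}\Big).\end{aligned}$$

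The proofs rest on an inequality for the general Kaplan–Meier integral $X$ in (2.4). Fix $c$ with $h=\bar H(c)\in(0,1)$ and put

$$v(x)=\int_0^x\frac{\Psi^2}{\bar H}d\Lambda_F,\quad \ell=\int_0^c\frac\Psi{\bar H}d\Lambda_F,\quad s^2=v(c)-\frac{h\ell^2}{1-h},\quad b=\sqrt n\,E\Psi(\zeta_n).$$

Since $\int_0^cd\Lambda_F/\bar H\le(1-h)/h$, the Cauchy–Schwarz inequality shows that $s^2>0$ whenever $\Psi$ is not $F$-a.e. constant on $[0,c]$.

**Proposition 3.1.** *Suppose that $|\Psi|\le\rho$, where $\rho$ is non-increasing and $\rho(0)^2+\int\rho^2d(1/\bar H)\le\alpha^2$. Suppose also that $s\ge s_0>0$. Then for $n\ge4/h$,*

$$\sup_z\Big|P(X\le z)-\Phi\Big(\frac{z+b}{\sqrt{v(x_n)}}\Big)\Big|\le K\{\varepsilon_n(\rho)+n^{-1/2}\},$$

*where $K$ depends only on $h,\alpha,s_0$.*

The observations in $[0,c]$ will be used to replace the indicator of $\{X\le z\}$ by a smooth function. The remaining observations are then handled by a martingale form of Lindeberg's method. Until Proposition 3.1 is proved, constants depend only on $h,\alpha,s_0$. Note that $\varepsilon_n(\rho)\le\alpha^2$, and that monotonicity gives $\rho^2\le\alpha^2\bar H$.

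Define

$$\kappa(x)=\frac{n\bar H(x)L(x-)^2}{Y(x)}I(Y(x)>0),\qquad R(x)=E(R\mid\mathcal F_x).$$

Then $d\langle L\rangle=\kappa\,d\Lambda_F/(n\bar H)$ and $d\langle Q\rangle=\kappa\,dv$. By Proposition 2.2(i), $ER=b$. Further, let

$$J=Y(c+),\quad\Theta=\frac{\ell(J-nh)}{(1-h)\sqrt n},\quad\Omega_0=\{|J-nh|\le nh(1-h)/2\}.$$

Chebyshev's inequality gives $P(\Omega_0^c)\le K/n$. We need three lemmas, in which $\Delta Q$ and $\Delta R$ denote jumps.

**Lemma 3.1.** *For $x<\tau$ we have $E\kappa(x)\le2$ and*

$$E(L(x)-1)^2\le\frac2{n\bar H(x)}.\tag{3.4}$$

*With $\kappa$ and $Y$ evaluated at $x$,*

$$E|\kappa-I(x\le x_n)|+E[\kappa;Y=1]+E\big[\kappa\min\{1,\sqrt{\kappa/Y}\}\big]\le K\omega_n(x).\tag{3.5}$$

**Lemma 3.2.** *We have $ER^2+E\sum_x|\Delta Q(x)\Delta R(x)|\le K\varepsilon_n(\rho)$ and $E|R(c)-b|\le Kn^{-1/2}$.*

**Lemma 3.3.** *For every $z$, with $f(y)=\Phi((z-y)/s)$,*

$$|P(X\le z)-Ef(\Theta+X-Q(c))|\le Kn^{-1/2}.$$

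*Proof of Lemma 3.1.* Consider

$$U(x)=\frac{n\bar H(x)L(x)^2}{Y(x+)+1}I(Y(x+)>0).$$

Between observations, $dU=U(d\Lambda_F-d\Lambda_G)$. With $k$ individuals at risk, a failure multiplies $U$ by $(1-1/k)(1-1/k^2)\le1-1/k$, and a censoring multiplies it by at most $1+1/k$. These events have intensities $k\,d\Lambda_F$ and $k\,d\Lambda_G$, so the total drift is non-positive. Hence $EU(x)\le1$. For fixed $x$ we have $\kappa=U(1+1/Y)\le2U$ a.s. on $\{Y>0\}$. Thus $E\kappa\le2$, and integrating $d\langle L\rangle$ gives (3.4).

Let $x\le x_n$ and $w=n\bar H(x)\ge1$. Since $EU\le1$, we have $E|U-1|\le2E(1-U)_+$. Also

$$(1-U)_+\le I(Y=0)+2|L-1|+|Y+1-w|/w\quad\text{a.s.}$$

The binomial variable $Y$ has mean $w$ and variance at most $w$, and satisfies $P(Y\le1)\le K/w$ and $E[1/Y;Y>0]\le2/w$. Hence $E|U-1|\le Kw^{-1/2}$. Moreover $E(\kappa-U)\le E|U-1|+2/w$, so $E|\kappa-1|\le Kw^{-1/2}$. The other two terms in (3.5) are at most

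$$E|\kappa-1|+P(Y=1)\quad\text{and}\quad E|\kappa-1|+(E\kappa)^{1/2}(2/w)^{1/2}.$$

Now let $x>x_n$. Since $\hat S_n$ is non-increasing,

$$\kappa(x)\le n\bar G(x)L(x)\hat S_n(x)I(Y(x)>0)\le n\bar G(x)S(x_n)L(x)L(x_n)\quad\text{a.s.}$$

By (3.4), $EL(x)L(x_n)=EL(x_n)^2\le3$. Since $nS(x_n)=1/\bar G(x_n)$, we get $E\kappa(x)\le3\omega_n(x)$, which bounds each term of (3.5). □

*Proof of Lemma 3.2.* The variable $R$ vanishes unless the largest observation is censored. Compensating that event and using (3.5) gives

$$ER^2=\int\frac{\Psi^2}{\bar H}E[\kappa;Y=1]\,d\Lambda_G\le K\varepsilon_n(\rho).$$

Put $r(x,k)=E\Psi(\zeta_{x,k})$. By Proposition 2.2(i), $R(x)=\sqrt nL(x)r(x,Y(x+))$ for $x\le Z_{n:n}$. For $k\ge1$,

$$r(x,k)=\int_x^\tau e^{\nu_k(x)-\nu_k(y)}r(y,k-1)\,\nu_k(dy).$$

So $R(\cdot)$ has locally finite variation and jumps only at observations.

Let $\bar r(x,k)=E\rho(Z'_{k-1:k})$, with $Z'_{0:1}=x$. By (2.5), both $\zeta_{x,k}$ and $\zeta_{x,k-1}$ are at least $Z'_{k-1:k}$. They differ only if $Z'_k$ is the largest of $Z'_1,\dots,Z'_k$. Ranks are independent of order statistics, so

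$$|r(x,k)|\vee|r(x,k-1)|\le\bar r(x,k),\qquad|r(x,k)-r(x,k-1)|\le\frac{2\bar r(x,k)}k.\tag{3.6}$$

The process $Q$ jumps only at failures. At a failure with $Y(x)=k$, we have $|\Delta Q|\le\sqrt nL(x-)\rho(x)/k$ and

$$|\Delta R|=\sqrt nL(x-)\,|(1-1/k)r(x,k-1)-r(x,k)|\le3\sqrt nL(x-)\bar r(x,k)/k.$$

Therefore

$$E\sum|\Delta Q\Delta R|\le3\int\rho(x)\,E[\kappa\,\bar r(x,Y)]\,d(1/\bar H).$$

Now $\bar r(x,k)\le\rho(x)$, and $E[\bar r(x,Y);Y>0]\le\bar\rho:=E\rho(Z_{n-1:n})$. By (3.5),

$$E[\kappa\,\bar r(x,Y)]\le K\omega_n(x)\rho(x)+\bar\rho\,I(x\le x_n).$$

The first term contributes at most $K\varepsilon_n(\rho)$. Since $\int_0^{x_n}\omega_n^{-1}d(1/\bar H)\le2n$, the Cauchy–Schwarz inequality bounds the contribution of the second by $3\{2n\bar\rho^2\varepsilon_n(\rho)\}^{1/2}$. The law of $Z_{n-1:n}$ gives

$$n\bar\rho^2\le n\rho(x_n)^2+\int_0^{x_n}\rho^2(n\bar H)^3(1-\bar H)^{n-2}d(1/\bar H)\le K\varepsilon_n(\rho).\tag{3.7}$$

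Here we used $(n\bar H)^3(1-\bar H)^{n-2}\le K\omega_n$ on $[0,x_n]$, and compared $n\rho(x_n)^2$ with the part of $\varepsilon_n(\rho)$ over $[x_{n/2},x_n]$. This proves the first assertion.

Finally, $\rho^2\le\alpha^2\bar H$ gives $\bar r(c,k)\le\alpha(2/k)^{1/2}$. Put $b'=\sqrt n\,r(c,\lceil nh\rceil)$. By (3.6), on $\Omega_0$,

$$|R(c)-b'|\le K|L(c)-1|+K|J-\lceil nh\rceil|/n.$$

Since $|b'|\le K$ and $ER(c)^2\le K$, the event $\Omega_0^c$ contributes at most $Kn^{-1/2}$ to $E|R(c)-b'|$. Thus $E|R(c)-b'|\le Kn^{-1/2}$ by (3.4). The second assertion follows because $ER(c)=b$. □

For the last lemma we use the following consequence of Theorem 2.1 in Chen and Shao [4].

**Theorem 3.4** (Chen and Shao [4]). *Let $O_1,\dots,O_N$ be independent, and let $W=\sum g_i(O_i)$ have centred summands and variance one. Let $D$ be a function of all the $O_j$, and let $D_i$ be a function of $(O_j)_{j\ne i}$. Then*

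$$\sup_z|P(W+D\le z)-\Phi(z)|\le6.1\sum_iE|g_i(O_i)|^3+E|WD|+\sum_iE|g_i(O_i)(D-D_i)|.$$

*Proof of Lemma 3.3.* Let $\mathcal I=\{i:Z_i>c\}$, and let $\mathcal G$ be generated by $\mathcal I$ and the observations indexed by it. Given $\mathcal G$, the other observations are independent, each with the law of $(Z,\delta)$ given $Z\le c$.

Let $F^{\mathcal I}$ be the analogue of $F_n$ for the subsample $\mathcal I$. On $\Omega_0$ the product form (1.2) gives

$$X-Q(c)=L(c)\,\Xi,\qquad\Xi=\sqrt n\Big\{S(c)\int\phi\,dF^{\mathcal I}-\int_c^\tau\phi\,dF\Big\}.$$

Set $\Xi=0$ off $\Omega_0$. Then $\Xi$ is $\mathcal G$-measurable. On $\Omega_0$ we have $L(c)\ge J/n\ge h/2$. Since $EQ(\tau)^2+ER^2\le K$, it follows that $E\Xi^2\le K$.

The variables $\xi_i=-\int_0^c(\Psi/\bar H)\,dM_i$ are bounded by $K$, have mean zero and variance $v(c)$, and equal $\ell$ on $\{Z_i>c\}$. Hence

$$E(\xi_i\mid Z_i\le c)=-\frac{h\ell}{1-h},\qquad\operatorname{Var}(\xi_i\mid Z_i\le c)=\frac{s^2}{1-h}.$$

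Thus $n^{-1/2}\sum\xi_i=\Theta+W$. Given $\mathcal G$, the variable $W$ is a sum over $i\notin\mathcal I$ of independent centred terms bounded by $Kn^{-1/2}$. Its conditional variance is $s_J^2=s^2(n-J)/\{n(1-h)\}$, which is at least $s_0^2/2$ on $\Omega_0$.

Put $V(x)=n\bar H(x)L(x-)/Y(x)$ and $\chi(x)=I(Y(x)\ge nh/2)$. On $\Omega_0$ we have $\chi=1$ throughout $[0,c]$, and so $X=W+D+\Theta+\Xi$ with

$$D=D'+(L(c)-1)\Xi,\qquad D'=-n^{-1/2}\int_0^c\frac\Psi{\bar H}(V-1)\chi\,dM.$$

Compute $L^{(i)}$ and $Y^{(i)}$ without observation $i$, and put $V^{(i)}(x)=n\bar H(x)L^{(i)}(x-)/Y^{(i)}(x)$. Define $D_i$ and $D'_i$ by replacing $L,V,M$ with $L^{(i)},V^{(i)},M-M_i$. Given $\mathcal G$, on $\Omega_0$ and for $i\notin\mathcal I$, the variable $D_i$ does not involve observation $i$.

Deleting one observation removes at most one factor from $\hat S_n(x-)$. It changes some other factors from $1-1/k$ to $1-1/(k-1)$, for distinct values $k>Y(x)$. The total change is therefore at most $2/Y(x)$. It follows that $\chi|V-V^{(i)}|\le K/n$ on $[0,c]$, and that $|L(c)-L^{(i)}(c)|\le K/n$ on $\Omega_0$. Also

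$$\chi|V-1|\le K\{|L(x-)-1|+|Y/n-\bar H|\},$$

so $E[\chi(V-1)^2]\le K/n$ on $[0,c]$ by (3.4). Now

$$D'-D'_i=-n^{-1/2}\int_0^c\frac{\Psi\chi}{\bar H}\big\{(V-1)\,dM_i+(V-V^{(i)})\,d(M-M_i)\big\}.$$

All integrands are predictable, so the unconditional martingale isometry yields

$$ED'^2\le K/n,\qquad E(D'-D'_i)^2\le K/n^2.$$

Conditioning on $\mathcal G$ gives $EW^2+E(W\Xi)^2\le K$. By (3.4) and the Cauchy–Schwarz inequality,

$$E|WD|\le Kn^{-1/2},\qquad E[|D-D_i|;\Omega_0]\le K/n.$$

Apply Theorem 3.4 to $(W+D)/s_J$ conditionally on $\mathcal G$, and average over $\Omega_0$. We obtain

$$P(X\le z)=E\Big[\Phi\Big(\frac{z-\Theta-\Xi}{s_J}\Big);\Omega_0\Big]+O(n^{-1/2}).$$

Replacing $s_J$ by $s$ costs at most $KE|J/n-h|$. Replacing $\Xi$ by $L(c)\Xi=X-Q(c)$ costs at most $KE|(L(c)-1)\Xi|$. Removing the restriction to $\Omega_0$ costs at most $P(\Omega_0^c)$. Each of these is $O(n^{-1/2})$. □

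*Proof of Proposition 3.1.* For $x\ge c$ let $X(x)=\Theta+Q(x)-Q(c)-R(x)$. This is a square-integrable martingale of locally finite variation, running from $\Theta-R(c)$ to $\Theta+X-Q(c)$. With $f$ as in Lemma 3.3 and $\mathcal N$ standard normal, put

$$g(x,y)=Ef\big(y+\{v(x_n)-v(x\wedge x_n)\}^{1/2}\mathcal N\big).$$

The first three $y$-derivatives of $g$ are bounded by $K$, and $d_xg=-\frac12g_{yy}I(x\le x_n)\,dv$. Let

$$e_x(u)=g(x,X(x-)+u)-g(x,X(x-))-u\,g_y(x,X(x-)).$$

Apply Itô's formula, take expectations and let the upper limit increase to $\tau$. This gives

$$Ef(X(\tau))-Eg(c,X(c))=E\sum_{x>c}e_x(\Delta Q-\Delta R)-\frac12E\int_c^{x_n}g_{yy}\,dv,$$

where $g_{yy}$ is evaluated at $(x,X(x-))$. By Taylor's formula,

$$\big|e_x(\Delta Q-\Delta R)-\tfrac12g_{yy}(\Delta Q)^2\big|\le K\big\{(\Delta Q)^2\min(1,|\Delta Q|)+|\Delta Q\Delta R|+(\Delta R)^2\big\}.$$

The compensator of $\sum(\Delta Q)^2$ is $\int\kappa\,dv$. Also $|\Delta Q|\le\alpha\sqrt{\kappa/Y}$ and $E\sum(\Delta R)^2\le ER^2$. Hence $|Ef(X(\tau))-Eg(c,X(c))|$ is at most

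$$K\int E\Big[|\kappa-I(x\le x_n)|+\kappa\min\{1,\sqrt{\kappa/Y}\}\Big]dv+KE\sum|\Delta Q\Delta R|+KER^2.$$

Since $dv\le\rho^2d(1/\bar H)$, Lemmas 3.1 and 3.2 bound this by $K\varepsilon_n(\rho)$.

By Lemma 3.2, $Eg(c,X(c))=Eg(c,\Theta-b)+O(n^{-1/2})$. The variable $\Theta$ is a normalized sum of bounded, centred, independent terms, with total variance $v(c)-s^2$. Replacing these terms one at a time by normal ones costs $O(n^{-1/2})$, as $g_{yyy}$ is bounded. The resulting expectation is $\Phi((z+b)/\sqrt{v(x_n)})$. Lemma 3.3 completes the proof. □

From here on, constants may depend on $F,G,t$.

*Proof of Theorem 3.1.* We treat the ratio (2.2) by Fieller's device. Fix $c\in(t,\tau)$ with $F(c)>F(t)$. For $|u|\le1$ put

$$\phi_{\lambda,u}=\phi^A_\lambda-(m_\lambda(t)+u)\phi^B_\lambda,\qquad S_\lambda=\int\phi^B_\lambda\,dF,$$

and attach the same subscripts to $X,\Psi,v,b,s$. With $u=y/\sqrt n$,

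$$\{\sqrt n(\tilde m_{n,\lambda}(t)-m_\lambda(t))\le y\}=\{X_{\lambda,u}\le yS_\lambda\}.\tag{3.8}$$

The only exception is a vanishing denominator in (2.2), which has probability at most $(1-h)^n$.

We have $|\phi^A_\lambda-\phi^A_\infty|\le\lambda^{-1}+(t/\lambda)^{1/2}$ and $\int|\phi^B_\lambda-\phi^B_\infty|\,dF\le\eta_\lambda$. For large $\lambda$, therefore, $|S_\lambda-S(t)|+|m_\lambda(t)-m(t)|\le K\eta_\lambda$. It follows that

$$\sup_{[0,c]}|\Psi_{\lambda,u}|\le K,\qquad\int_0^c|\Psi_{\lambda,u}-\Psi_{\infty,0}|\,dF\le K(\eta_\lambda+|u|).\tag{3.9}$$

For $x\ge c$, the variance of $\Pi/\lambda$ gives

$$0\le1-\phi^B_\lambda(x)\le\frac t{\lambda(c-t)^2},\qquad0\le\phi^A_\lambda(x)-(x-t)\le\frac1\lambda+\frac t{\lambda(c-t)}.$$

Hence

$$|\Psi_{\lambda,u}-A|\le KS/\lambda\quad\text{on }[c,\tau).\tag{3.10}$$

Direct calculation gives $\Psi_{\infty,0}(x)=A(x)I(x>t)$, which is not $F$-a.e. constant on $[0,c]$. So $s_{\infty,0}>0$. By (3.9), $s_{\lambda,u}\ge s_{\infty,0}/2$ for $\lambda\ge\lambda_0$ and $|u|\le u_0$, if $\lambda_0$ is large and $u_0$ is small. By (3.9), (3.10) and (C.1), Proposition 3.1 applies uniformly over this range with $\rho=K(A+S/\lambda)$. Its error is at most $K(\varepsilon_n+\lambda^{-2})$.

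The same bounds give

$$v_{\lambda,u}(x_n)=S(t)^2\sigma_n^2+O(\eta_\lambda+|u|).$$

Condition (C.1) implies $S^2\le K\bar H$, so by (2.5),

$$|b_{\lambda,u}-\sqrt nB_n|\le K\sqrt n\{(1-h)^n+\lambda^{-1}ES(Z_{n:n})\}\le K(n^{-1/2}+\lambda^{-1}).$$

Furthermore, (2.5) and (3.7) with $\rho=A$ give $nB_n^2\le K\varepsilon_n\to0$.

Put $w=\{y+\sqrt nB_n/S(t)\}/\sigma_n$, so that $|u|\le K(1+|w|)/\sqrt n$. The argument of $\Phi$ that Proposition 3.1 assigns to the event (3.8) is

$$w(1+\vartheta)+O(\eta_\lambda+n^{-1/2}),\qquad|\vartheta|\le K(\eta_\lambda+|u|).$$

We may take $|\vartheta|\le1/2$ by adjusting $\lambda_0$ and $u_0$. Then

$$|\Phi(w(1+\vartheta))-\Phi(w)|\le|\vartheta w|e^{-w^2/8}\le K(\eta_\lambda+n^{-1/2}).$$

Thus the left side of (3.8) has probability $\Phi(w)+O(\varepsilon_n+\eta_\lambda)$ for $|y|\le u_0\sqrt n$. Monotonicity extends this to all $y$, since the normal tails at $y=\pm u_0\sqrt n$ are $O(n^{-1/2})$. Shifting by $\sqrt n(m_\lambda(t)-m(t))$ gives (3.1), and the remaining assertions follow from it. □

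*Proof of Theorem 3.2.* The sufficient condition for (3.2) follows from Proposition 2.1, since $1/4+\gamma/2\ge\gamma$. A change of variables gives

$$\varepsilon_n=\int_1^\infty a(y)^2\omega_n(x_y)\frac{dy}y,\qquad\sigma^2-\sigma_n^2\le K\int_n^\infty a(y)^2\frac{dy}y.$$

Condition (3.3) is equivalent to $a(y)=O(y^{-\gamma})$. If it holds, then

$$\varepsilon_n+\sigma^2-\sigma_n^2=\begin{cases}O(n^{-2\gamma}),&\gamma<1/4,\\O(n^{-1/2}\log n),&\gamma=1/4,\\O(n^{-1/2}),&\gamma>1/4.\end{cases}\tag{3.11}$$

Also $\sqrt nB_n\le K\sqrt n\,E\bar H(Z_{n:n})^{1/2+\gamma}=O(n^{-\gamma})$ by (2.5). Both "if" parts now follow from (3.1).

For the converses, take $y=\beta_{n,\lambda}$ in (3.1) to get

$$\min(1,|\beta_{n,\lambda}|)\le K(\Delta_{n,\lambda}+\varepsilon_n+\eta_\lambda).\tag{3.12}$$

In (i), this bound, (3.2) and Proposition 2.2(ii) give $a(n)\le K(n^{-\gamma}+\varepsilon_n)$. Since $q\ge q_0$ near $\tau$, for large $n$ we have

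$$\omega_n(x_y)\le k(y/n),\qquad k(w)=\min(w^{1/2},w^{-q_0}).$$

By (C.1), $a(y)^2\le2\int_{y/2}^yA(x_w)^2dw\to0$, so $a$ is also bounded. For $n\le z\le n+1$ we have $a(z)\le\sqrt2\,a(n)$ and $k(y/n)\le Kk(y/z)$. Hence, for all real $z\ge1$,

$$a(z)\le Kz^{-\gamma}+K\int_1^\infty k(y/z)\,a(y)^2\frac{dy}y.\tag{3.13}$$

Let $\gamma'=\min(\gamma,1/3)$. For $j\ge1$ put $N_j=\sup_za(z)(z\wedge j)^{\gamma'}<\infty$. Multiply (3.13) by $(z\wedge j)^{\gamma'}$, split the integral at $y_0$, and use $z\wedge j\le(y\wedge j)\max(1,z/y)$. This gives

$$N_j\le K(y_0)+KN_j\sup_{y\ge y_0}a(y)\int_0^\infty k(w)\max(1,1/w)^{\gamma'}\frac{dw}w,$$

with constants independent of $j$. The integral is finite because $\gamma'<1/2$. Choose $y_0$ so that the coefficient of $N_j$ on the right is at most $1/2$. Then $N_j$ is bounded in $j$, that is, $a(z)=O(z^{-\gamma'})$.

If $\gamma\le1/3$, this is (3.3). Otherwise, inserting $a(y)^2=O(y^{-2/3})$ into (3.13) gives $a(z)=O(z^{-\gamma}+z^{-1/2})$, which is again (3.3).

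In (ii), the choice $\lambda=\infty$ and part (i) give (3.3). Then (3.11), (3.12) and Proposition 2.1 give

$$\frac{\sqrt n}{\lambda_n}\le Kn^{-\gamma}+K\lambda_n^{-1/2}\le Kn^{-\gamma}+\frac{\sqrt n}{2\lambda_n}+\frac{K^2}{2\sqrt n}.$$

So $\sqrt n/\lambda_n=O(n^{-\gamma})$. □

*Proof of Corollary 3.1.* If the sequence were bounded, Theorem 3.2(i) with $\gamma=1/2$ would give $A\le K\bar H$. The condition on $q$ gives $\bar G\le K\bar H^{q_0}\le KS^{q_0}$. Hence $-A'=S\ge(A/K)^{1/(1+q_0)}$. The positive function $A^{q_0/(1+q_0)}$ would then decrease at least linearly on a half-line, which is impossible. □

*Proof of Theorem 3.3.* Condition (3.3) holds with $\gamma$ replaced by any smaller positive number. So (3.11) gives $\varepsilon_n+\sigma^2-\sigma_n^2=o(a(n))$. Since $n^{-1/2}=o(a(n))$,

$$\eta_{\lambda_n}\le K(\sqrt n/\lambda_n)^{1/2}n^{-1/4}=o\big(a(n)+\sqrt n/\lambda_n\big).$$

With $\beta=\beta_{n,\lambda_n}$ we have, uniformly in $z$,

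$$\Phi\Big(\frac{\sigma z-\beta}{\sigma_n}\Big)=\Phi(z)-\frac\beta\sigma\Phi'(z)+O(\beta^2+\sigma-\sigma_n).$$

Insert this in (3.1), and evaluate $\beta$ by Propositions 2.1 and 2.2(iii) with $\theta=1/2+\gamma$. □

**Remark 3.1.** Let $S(x)=e^{-x}$ and $\bar G(x)=e^{-qx/(1-q)}$, with a constant censoring proportion $0<q<1/2$. Both (A.1) and (A.2) hold, and

$$m(t)=1,\quad m_\lambda(t)=\frac1{\lambda(1-e^{-1/\lambda})},\quad B_n=\frac{\Gamma(n+q)}{\Gamma(q)\,n!},\quad a(y)=y^{-\gamma},\quad\gamma=\tfrac12-q.$$

By Theorem 3.1, $\Delta_{n,\lambda_n}\to1$ if $\lambda_n\to\infty$ and $\lambda_n=o(\sqrt n)$. So the hypothesis $\lambda_n\to\infty$ in Theorem 3.3 of [3] is insufficient. The deterministic term in equation (3.14) of that paper need not tend to zero.

Without smoothing, Theorem 3.3 gives

$$\Delta_{n,\infty}\sim\frac{e^t}{\sqrt{2\pi}\,\sigma\,\Gamma(q)}\,n^{-(1/2-q)}.$$

The exponent thus falls short of $1/2$ by exactly the censoring proportion. This happens even for $q<1/3$, when the influence function has a finite third moment.

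In this example the two biases have opposite signs. The choice $\lambda_n=e^{-t}/(2B_n)$ cancels them to first order, and (3.1) gives

$$\Delta_{n,\lambda_n}=O(n^{-2\gamma}+n^{-1/4-\gamma/2}).$$

Smoothing can therefore improve the normal approximation by a power of $n$, although this choice of $\lambda_n$ depends on the unknown distributions.

## 4. Concluding remarks

The limit theorem of Chaubey and Sen [3] has been sharpened to an approximation with an explicit centre, scale and remainder, under a condition implied by (A.1) alone. The remainder $\varepsilon_n$ is $O(n^{-1/2})$ whenever $\int A^2\bar H^{-1/2}d(1/\bar H)<\infty$. When censoring persists in the tail, (3.3) characterizes each rate $n^{-\gamma}$, $0<\gamma\le1/2$, for the usual normal approximation. The case $t=0$, $\lambda=\infty$ gives the same results for the Kaplan–Meier mean, and Proposition 3.1 applies to other untruncated Kaplan–Meier integrals.

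The results concern a fixed age, a deterministic smoothing parameter and an unstudentized statistic. We do not claim that $\varepsilon_n$ is the best possible remainder. In particular, for heavy-tailed complete data the classical bounds for sums can be smaller.
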